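# Eliminating Negation from PDDL Axioms Can Square the Size of Unordered States

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative occurrences of derived predicates can be compiled out of stratified PDDL axioms, but the known compilation makes quadratically many atoms true even for unary predicates. We show that this is unavoidable if the compiled program must work on the same unordered basic states.

Two strata express unreachability in graphs with at most $n$ vertices using at most $n+1$ true derived atoms. Every equivalent semipositive program, whatever its arity, derives $\Omega(n^2)$ atoms on some such graphs whose degree is bounded by a constant depending on the program. For in- and out-degree two, we obtain the bound $n^2/\log^{O(1)}n$. For every $s$, a unary program with $s+1$ strata yields the latter bound against all programs with $s$ strata, on graphs of out-degree two.

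We also present a compilation that turns $D$ true derived atoms into $O((D+1)(D+n))$, which is worst-case optimal for programs with $D=O(n)$. If the objects are linearly ordered, $O(D+1)$ atoms suffice.

## 1 Introduction

A state of a classical planning task is a set of true ground atoms. Actions determine the atoms of the *basic* predicates, and a logic program of *axioms* extends them with atoms of the *derived* predicates. A planner that computes this extension has to produce every true derived atom, so their number is a natural measure for the cost of a program.

Consider a network with edge relation $E$, suppliers $S_0$ and consumers $S_1$. The axioms

$$
\begin{aligned}
\mathit{reach}(x)&\leftarrow S_0(x)\lor\exists y\,(\mathit{reach}(y)\land E(y,x))\\
\mathit{cut}()&\leftarrow \exists x\,(S_1(x)\land\lnot\mathit{reach}(x))
\end{aligned}\tag{1}
$$

detect that some consumer is cut off. With $n$ objects, they derive at most $n+1$ atoms.

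Program (1) is stratified, so it is admissible in the formalism of Thiébaux, Hoffmann and Nebel (2005). The PDDL standard (Edelkamp and Hoffmann 2004) only admits *semipositive* programs, whose bodies do not negate derived predicates. Grundke and Röger (2026) show that the two formalisms are equally expressive. They give a compilation based on stage comparison (Moschovakis 1974; Immerman 1986; Gurevich and Shelah 1986), and they name its blow-up as a possible obstacle in practice. Indeed, for a $k$-ary predicate the compilation derives a $2k$-ary relation together with its complement. For program (1), this gives $\Theta(n^2)$ atoms in every state.

Some increase in *arity* is known to be necessary. A semipositive version of (1) with at most unary predicates would put connectivity into monadic NP, contradicting Fagin (1975). More generally, arity induces a strict hierarchy in fixed point logics (Grohe 1996), and so does nesting when the arity is fixed (Kubierschky 2000). These results do not bound the number of true atoms, because predicates of high arity can be sparse. On graphs of bounded degree, for example, only $O(n)$ tuples of a fixed length consist of nearby vertices. We are not aware of an earlier superlinear lower bound on the number of atoms needed to eliminate negation.

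We make the following contributions:

- In Sections 3 and 4, we show that every semipositive program equivalent to (1) derives $\Omega(n^2)$ atoms in the worst case. This holds on graphs whose degree is bounded in terms of the program, and there is no restriction on arities or bodies. For (1), the compilation of Grundke and Röger is thus optimal up to a constant factor.
- The same proof shows that saving one of any number of strata can raise the number of atoms from $O(n)$ to $n^2/\log^{O(1)}n$, on graphs of out-degree two.
- In Section 5, we improve the compilation so that $D$ true derived atoms of any fixed arity become $O((D+1)(D+n))$. With a linear order on the objects, they become $O(D+1)$.

The lower bounds concern equivalent programs over the same basic predicates and objects. The last result shows that some such restriction is needed.

## 2 Background

We use first-order logic with equality and refer to Libkin (2004) for standard notions. Structures are finite unless stated otherwise.

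### Axiom Programs

An *axiom* has the form $P(\vec x)\leftarrow\varphi(\vec x)$ with a first-order *body* $\varphi$. Without changing the derived atoms, we can assume that each derived predicate has exactly one axiom and that its head consists of distinct variables.

A *stratified program* is a sequence of finite sets of axioms, called *strata*. A body may mention basic predicates and predicates of earlier strata arbitrarily. It may mention predicates of its own stratum only *positively*, i.e. under an even number of negations, and it may not mention later ones. A program with one stratum is *semipositive*. If no derived predicate occurs negatively, all strata can be merged without changing the result (Thiébaux, Hoffmann and Nebel 2005).

A *basic structure* $\mathcal S$ interprets the basic predicates. A program extends it by computing the least fixed point of each stratum in turn. We say that it *derives* the atoms of derived predicates that are true in the extension. A *query* is a program with a designated derived predicate. Two queries are *equivalent* if these predicates agree for every basic structure.

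### Runs

Let a program have $s$ strata and let $T\geq1$. Its *run* on $\mathcal S$ is a sequence $\mathcal S_0,\dots,\mathcal S_{sT}$ of extensions of $\mathcal S$. In $\mathcal S_0$, all derived atoms are false. Steps $(i-1)T+1,\dots,iT$ belong to stratum $i$. Step $m+1$ makes an atom of its stratum true iff the corresponding body is true in $\mathcal S_m$, and it leaves the other strata unchanged.

Runs are also defined for infinite structures. True atoms remain true, and every automorphism of $\mathcal S$ preserves every $\mathcal S_m$. We always choose $T$ so large that the runs on the finite structures under consideration reach all fixed points.

We say that a program is *bounded by* $q\geq2$ if $q$ is at least the number of derived predicates, their arities, and the number of variables and quantifier rank of each axiom. The following lemma is a version of the Tarski–Vaught test.

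**Lemma 1.** *Consider a program bounded by $q$ and an induced substructure $\mathcal S$ of a possibly infinite structure $\mathcal S'$. Suppose that for every tuple $\vec o$ of fewer than $q$ objects of $\mathcal S$ and every object $o'$ of $\mathcal S'$, some automorphism of $\mathcal S'$ fixes $\vec o$ and moves $o'$ into $\mathcal S$. Then $\mathcal S_m$ is an induced substructure of $\mathcal S'_m$ for all $m$.*

*Proof.* The claim is trivial for $m=0$. Suppose it holds for $m$. By structural induction, every subformula of a body has the same truth value in $\mathcal S_m$ and $\mathcal S'_m$ for arguments from $\mathcal S$. The only nontrivial case is a formula $\exists x\,\psi$ with a witness in $\mathcal S'$. It has fewer than $q$ free variables, so an automorphism fixes its arguments and moves the witness into $\mathcal S$. Hence the claim holds for $m+1$. ∎

## 3 A Quadratic Lower Bound

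We generalize (1) to a program $\mathscr P_s$ over a binary basic predicate $E$ and unary basic predicates $S_0,\dots,S_s$:

$$
\begin{aligned}
\mathit{reach}_1(x)&\leftarrow S_0(x)\\
\mathit{reach}_j(x)&\leftarrow S_{j-1}(x)\land\lnot\mathit{reach}_{j-1}(x)&&(2\le j\le s)\\
\mathit{reach}_j(x)&\leftarrow \exists y\,(\mathit{reach}_j(y)\land E(y,x))&&(1\le j\le s)\\
\mathit{cut}()&\leftarrow\exists x\,(S_s(x)\land\lnot\mathit{reach}_s(x)).
\end{aligned}
$$

This is a stratified Datalog program with $s+1$ strata, and it derives at most $sn+1$ atoms on $n$ objects. We write $\mathscr Q_s$ for its query with predicate $\mathit{cut}$, and we view basic structures as colored directed graphs.

**Theorem 1.** *Let $s\geq1$ and let $\mathscr P$ be a program with at most $s$ strata that defines a query equivalent to $\mathscr Q_s$. There is a constant $c$ such that for all $a\ge2$ and $h\ge1$, program $\mathscr P$ derives at least $a^{2h}$ atoms in some basic structure with at most $ch^ca^h$ objects and out-degree at most $a$. For $s=1$, the in-degree is also at most $a$.*

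Given $n$, we can set $a=2$ and choose $h$ maximal with $ch^ca^h\le n$. Alternatively, we can set $h=\lceil1/\varepsilon\rceil$ and choose $a$ maximal.

**Corollary 1.** *In the worst case over basic structures with at most $n$ objects, such a program derives $n^2/\log^{O(1)}n$ atoms for out-degree at most $2$. For every fixed $\varepsilon>0$, it derives $\Omega(n^2)$ atoms for out-degree at most $n^\varepsilon$.*

Structures of out-degree two have only $O(n)$ true basic atoms, so the whole state grows from linear to almost quadratic size. PDDL does allow goals to negate derived predicates, but this does not avoid the bound. A goal formula can be read as a second stratum with one nullary predicate, so it is covered by the case $s=2$.

For program (1), we can remove the logarithmic factor and keep the degree bounded.

**Theorem 2.** *For every semipositive program $\mathscr P$ that defines a query equivalent to $\mathscr Q_1$, there is a constant $\Delta$ such that $\mathscr P$ derives $\Omega(n^2)$ atoms in some basic structure with at most $n$ objects and in- and out-degree at most $\Delta$.*

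The proofs use graphs whose symmetries have two effects. A single atom about distant objects implies quadratically many others. Atoms about nearby objects fall into few orbits, so they can only count a small number of steps. Bounding order-free computations by the size of orbits is a familiar idea (e.g. Blass, Gurevich and Shelah 1999). Our task is to obtain both effects in a sparse graph.

For the rest of this section and the next, we fix $s$, $\mathscr P$, $a$ and $h$. We pad $\mathscr P$ to exactly $s$ strata and let it be bounded by $q$. We set

$$
r=4^{q+1},\qquad L=2r+8,\qquad K=q(L+1)^q(h+1)^{4q^2},\qquad N=8K+2.
$$

### Base Graphs

We nest two kinds of gadgets, in the manner of the game trees of Chandra and Harel (1982) and Kolaitis (1991). A *link* is a directed path with $3L$ edges whose inner nodes are new and uncolored. The construction has a multiplicity $\mu$, which is either $q$ or $\omega$ (countably infinite).

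- A *gadget of level $0$* is a single node, its *hub*. It has *value* $1$ if it is colored $S_0$ and value $0$ if it is uncolored.
- A *ring of level $j\ge1$* has $N$ *sites*, which are colored $S_j$ and numbered modulo $N$. There is a link from each site $k$ to site $k+1$. Each site has its own gadget of level $j-1$, with an *output link* from the hub of this gadget to the site. The ring is *blank* if all these gadgets have value $0$. It is *marked* if exactly the gadget at site $0$ has value $1$.
- A *gadget of level $j\ge1$* and value $0$ has $\mu$ marked rings of level $j$. One of value $1$ also has $\mu$ blank rings of level $j$. In both cases there is a new uncolored *hub*, with a link from every site of level $j$ to the hub. We call these links *spokes*.

Let $G^0_\mu$ be the disjoint union of $\mu$ marked rings of level $s$. We obtain $G^1_\mu$ by adding $\mu$ blank rings of level $s$. These graphs have out-degree at most $2$, and for $s=1$ also in-degree at most $2$. All distances in them ignore the direction of edges.

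### Butterflies

For such a graph $G$, the basic structure $G[a,h]$ replaces every node by a butterfly network. Its objects are the triples $(u,x,y)$, where $u$ is a node of $G$ and $x,y$ are strings over $\{1,\dots,a\}$ with $|x|+|y|=h$. This object lies *over* $u$ and inherits the color of $u$. With $\epsilon$ for the empty string, the edges are

$$
\begin{aligned}
(u,x\sigma,y)&\to(u,x,y\tau)&&\text{for all symbols }\sigma,\tau,\\
(u,\epsilon,y)&\to(u',y,\epsilon)&&\text{for all edges }(u,u')\text{ of }G.
\end{aligned}
$$

These are the coordinates of the graphs of Diestel and Leader (2001). Symbols are removed in the reverse of the order in which they were added, and this is the source of the symmetries.

We give each node an *in-side*, which carries the string $x$, and an *out-side*, which carries $y$. For each edge $(u,u')$ of $G$, we join the out-side of $u$ to the in-side of $u'$. We call the resulting connected components *classes*. Every edge of $G$ has an end with in- and out-degree one, so each class consists of one side and its neighbors. Consequently, the two sides of a node lie in different classes, and nodes with sides in a common class have distance at most $2$.

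A *tree automorphism* is a permutation of the strings of length at most $h$ that preserves lengths and prefixes. Choose one for each class and apply it to all strings carried by that class. This preserves both kinds of edges, so it is an automorphism of $G[a,h]$.

An atom is *over* a set of nodes if all its arguments are. In particular, nullary atoms are over every set. An atom is *long* if it has two arguments over nodes at distance greater than $4$.

**Lemma 2.**

*(a) Query $\mathscr Q_s$ is true in $G^1_q[a,h]$ and false in $G^0_q[a,h]$. Both structures have at most $ch^ca^h$ objects, where $c$ depends only on $q$ and $s$.*

*(b) If $\mathscr P$ derives a long atom in one of these structures, it derives at least $a^{2h}$ atoms there.*

*(c) For every set $C$ of $L+1$ nodes of $G^b_\mu$, at most $K$ steps of the run on $G^b_\mu[a,h]$ make a new atom over $C$ true.*

*Proof.* (a) From the objects over a set of nodes, we can reach exactly the objects over the nodes reachable from this set. So we can evaluate $\mathscr P_s$ in the base graph. By induction on $j$, a site of level $j$ satisfies $\mathit{reach}_j$ iff some gadget of its ring has value $1$, i.e. iff its ring is marked. Hence $\mathit{cut}$ is true iff there is a blank ring of level $s$. The base graphs have $O(N^s)$ nodes, with $(h+1)a^h$ objects over each.

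(b) The four strings of the two distant arguments belong to four different classes, and their lengths sum to $2h$. Tree automorphisms act transitively on the strings of each length. So the atom has at least $a^{2h}$ images under automorphisms, and all of them are derived.

(c) Two tuples of strings are related by a tree automorphism if they agree in the lengths of all strings and of all pairwise longest common prefixes. An atom involves at most $2q$ strings. Its orbit is therefore determined by its predicate, at most $q$ nodes, and at most $4q^2$ numbers between $0$ and $h$. So the atoms over $C$ form at most $K$ orbits, and all atoms of an orbit become true in the same step. ∎

We prove the following statement in Section 4.

**Theorem 3.** *Program $\mathscr P$ derives a long atom in $G^0_q[a,h]$ or in $G^1_q[a,h]$.*

Theorem 1 follows directly from Theorem 3 and parts (a) and (b) of Lemma 2. For Theorem 2, we enlarge the structure around the two ends of the long atom, in a way that the program cannot notice.

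*Proof of Theorem 2.* Apply Theorem 3 with $s=1$ and $a=q$. We obtain a base graph $G$ and an atom derived in $G[q,h]$ with arguments $(u,x,y)$ and $(u',x',y')$, where $u$ and $u'$ have distance greater than $4$.

For the four classes $\gamma$ that carry $x,y,x',y'$, let $k(\gamma)$ be the length of the respective string. For all other classes, let $k(\gamma)=0$. A string over $\{1,\dots,2q\}$ is *allowed* in $\gamma$ if it has symbols greater than $q$ only in its first $k(\gamma)$ positions. Let $\mathcal S$ be the substructure of $G[2q,h]$ induced by the objects whose two strings are allowed. It contains $G[q,h]$, and its degrees are at most $\Delta=2q$.

Both $G[q,h]$ and $\mathcal S$ satisfy the hypothesis of Lemma 1 as substructures of $G[2q,h]$. To move an object into the substructure, process each of its strings from left to right. Whenever a symbol is too large, exchange the subtree below this symbol with a sibling subtree that has a symbol at most $q$ and contains no string of $\vec o$ in this class. Such a sibling exists because $\vec o$ has fewer than $q$ strings in each class.

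By Lemma 1, our atom is derived in $G[2q,h]$ and hence in $\mathcal S$. The tree automorphisms that preserve the allowed strings yield automorphisms of $\mathcal S$, and they act transitively on the allowed strings of each length. All strings of length $k(\gamma)$ are allowed in $\gamma$. Thus $\mathscr P$ derives at least $(2q)^{2h}$ atoms in $\mathcal S$.

It remains to count the objects of $\mathcal S$.

- Over $u$, there are $(2q)^h2^{-|t-|y||}$ objects whose second string has length $t$. This sums to at most $3(2q)^h$, and likewise for $u'$.
- Every other node has at most one side in the four special classes. Otherwise $u$ and $u'$ would have distance at most $4$, or $G$ would have an undirected cycle of length at most $4$. So there are at most $q^h\sum_{t=0}^h2^t\le2(2q)^h$ objects over it. As each class has at most three sides, at most eight such nodes have a special side.
- The remaining nodes contribute at most $ch^cq^h$ objects in total.

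Hence $\mathcal S$ has at most $c'(2q)^h$ objects for a constant $c'$. The theorem follows by choosing $h$ maximal with $c'(2q)^h\le n$. ∎

## 4 Long Atoms Are Necessary

We now prove Theorem 3. Suppose that $\mathscr P$ derives no long atom in either structure.

The idea is that all sites of a blank ring behave alike, so only few steps change anything near them. Whatever is derived there is then also derived in a marked ring, far from its mark. Removing the blank rings can therefore not make the query false. Each level of nesting carries this argument through one more stratum.

We first pass to infinite multiplicities. The structure $G^b_q[a,h]$ is an induced substructure of $G^b_\omega[a,h]$, and the hypothesis of Lemma 1 holds. To see this, go through the nested rings containing $o'$ from the outside in, counting spokes as part of their ring. If a ring is not among the first $q$ copies of its kind, exchange it with one of those copies that contains no object of $\vec o$.

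These automorphisms preserve distances, and they can move all arguments of an atom into the finite structure, one after another. Lemma 1 therefore gives two facts about the runs on $G^0_\omega[a,h]$ and $G^1_\omega[a,h]$:

- No long atom is ever true.
- After step $sT$, the query predicate of $\mathscr P$ is false in the first run and true in the second.

From now on we only consider these two runs.

### Locality

Let $G,G'\in\{G^0_\omega,G^1_\omega\}$. An isomorphism $f$ between induced colored subgraphs of $G$ and $G'$ acts on objects by $f(u,x,y)=(f(u),x,y)$. This action preserves the basic predicates in both directions.

**Definition 1.** Let $1\le i\le s$ and $0\le m\le iT$. The map $f$ is *$(i,m)$-good* if the following holds for all $m'\le m$ and all derived atoms $P(\vec o)$ over its domain. If $P(\vec o)$ is true after step $m'$, then so is $P(f(\vec o))$. If $P$ belongs to a stratum before $i$, the converse holds as well.

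We write $\mathcal N_t(Z)$ for the subgraph induced by the nodes within distance $t$ of $Z$. A node $u$ of $G$ *matches* a node $u'$ of $G'$ at $(i,m)$ if some $(i,m)$-good isomorphism from $\mathcal N_r(u)$ onto $\mathcal N_r(u')$ sends $u$ to $u'$. The graph $G$ *matches* $G'$ if every node of either graph has matching partners in infinitely many components of the other.

The next lemma is a monotone version of Hanf's locality argument (see Fagin, Stockmeyer and Vardi 1995).

**Lemma 3.** *Let $m<iT$ and let $G$ match $G'$ at $(i,m)$. Let $Z$ be a finite, possibly empty set of nodes, and let $f$ be an $(i,m)$-good isomorphism from $\mathcal N_r(Z)$ onto $\mathcal N_r(f(Z))$. Then the restriction of $f$ to $Z$ is $(i,m+1)$-good.*

*Proof.* Let $r_k=4^{k+1}$ for $0\le k\le q$. Call tuples $\vec o$ and $\vec o\,'$ *$k$-similar* if an $(i,m)$-good isomorphism between the $r_k$-neighborhoods of their nodes maps $\vec o$ to $\vec o\,'$.

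We claim that for $(k+1)$-similar tuples, any further object on one side has a partner on the other side such that the extended tuples are $k$-similar. There are two cases.

- If the node of the new object is within distance $3r_k$ of the nodes of the tuple, its $r_k$-neighborhood lies in their $r_{k+1}$-neighborhood. We take its image or preimage and restrict the isomorphism.
- Otherwise, we take a matching node in a component not used by the other tuple, and the object with the same strings over it. On both sides, the old and the new $r_k$-neighborhood have distance greater than $r_k\ge4$. No edge and no true atom joins them, so the union of the two restricted isomorphisms is good.

By induction on formulas in negation normal form, truth after step $m$ transfers from $\vec o$ to any $k$-similar $\vec o\,'$. This holds for all formulas of quantifier rank at most $k$ that are positive in stratum $i$ and mention no later stratum.

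Every tuple $\vec o$ over $Z$ is $q$-similar to $f(\vec o)$, so the bodies evaluated in step $m+1$ transfer. If this step belongs to a stratum before $i$, their negations transfer as well. ∎

### Comparing Links

Until the final proof, we work within $G^1_\omega$. It matches itself at every $(i,m)$ because each of its components has infinitely many copies.

We call sites and hubs *junctions*. The *star* of a junction $u$ is $\mathcal N_{2L}(u)$. The *core* of a link consists of its $L+1$ nodes at distance at least $L$ from both ends. For links $e$ and $e'$, we write

$$e\sqsubseteq^i_m e'$$

if the isomorphism from the core of $e$ to the core of $e'$ is $(i,m)$-good. This relation is transitive. It holds for all links if $m=0$, and it holds for all $m$ if an automorphism of $G^1_\omega$ maps $e$ to $e'$.

A *pairing* of two equally colored junctions is a bijection $\pi$ between their links that maps incoming to incoming and outgoing to outgoing links. It induces an isomorphism of their stars. It is *increasing* at $(i,m)$ if $e\sqsubseteq^i_m\pi(e)$ for all $e$. A pair $(e,e')$ of links is *supported* at its start if some increasing pairing of the two start junctions maps $e$ to $e'$. Support at the end is defined analogously.

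**Lemma 4.**

*(a) A pairing that is increasing at $(i,m)$ induces an $(i,m)$-good isomorphism of stars.*

*(b) If $m<iT$ and $(e,e')$ is supported at both ends at $(i,m)$, then $e\sqsubseteq^i_{m+1}e'$.*

*Proof.* The maps in question preserve long atoms in both directions, and long atoms are false. Nullary atoms are trivially preserved within one run. So it suffices to consider atoms over a nonempty set $Z$ of nodes with pairwise distances at most $4$.

(a) We show by induction on $m'\le m$ that the map is $(i,m')$-good. The case $m'=0$ is trivial. If $\mathcal N_r(Z)$ lies in the star, the inductive step is Lemma 3. Otherwise, some node of $Z$ has distance greater than $2L-r$ from the junction. Then $Z$ lies in the core of a single link, and we use that the pairing is increasing.

(b) Let $Z$ lie in the core of $e$. Any node of $Z$ is within distance $3L/2$ of an end of $e$. As $3L/2+4+r=2L$, the star of this end contains $\mathcal N_r(Z)$. The claim follows from (a) and Lemma 3. ∎

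Next we show that a gadget only interacts with its surroundings through its output link.

**Lemma 5.** *Let $\iota$ be an isomorphism between gadgets $H$ and $H'$ of equal level and value, and let their output links satisfy $e\sqsubseteq^i_m e'$. Then $g\sqsubseteq^i_m\iota(g)$ for all links $g$ inside $H$. In particular, $(e,e')$ is supported at its start at $(i,m)$.*

*Proof.* Extend $\iota$ by $e\mapsto e'$ and use induction on $m'\le m$. If the claim holds at $m'<m$, then $\iota$ gives an increasing pairing at every junction of $H$. Lemma 4(b) yields the claim at $m'+1$. ∎

### Comparing Rings

A site has at most four links: two to the neighboring sites, the output link of its gadget and, below level $s$, a spoke. Links at two sites *correspond* if they have the same role.

**Lemma 6.** *The following statements hold for $1\le j\le s$.*

*$(A_j)$ Let $B$ be a blank and $M$ a marked ring of level $j$, attached to the same hub if $j<s$. Then $g\sqsubseteq^j_{jT}g'$ for every link $g$ at a site of $B$ and the corresponding link $g'$ at site $N/2$ of $M$.*

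*$(B_j)$ Let $j<s$, and let $H$ and $H'$ be gadgets of level $j$ with values $1$ and $0$, respectively. If their output links satisfy $e\sqsubseteq^j_m e'$, then $(e,e')$ is supported at its start at $(j,m)$.*

*Proof.* We use induction on $j$.

**Proof of $(A_j)$.** We begin with an observation on spokes. Let $g$ and $g'$ be spokes of the same hub, one from a blank and one from a marked ring, in either order. If $g\sqsubseteq^i_m g'$, then $(g,g')$ is supported at the hub. Indeed, let $g=g_0,g_1,\dots$ and $g'=g'_0,g'_1,\dots$ be their copies in the rings of the same kind at this hub. The pairing

$$g_0\mapsto g'_0,\qquad g_{t+1}\mapsto g_t,\qquad g'_t\mapsto g'_{t+1}\qquad(t\ge0),$$

which fixes all other links, is increasing.

*Step 1: In strata before $j$, the marked ring derives no more than the blank one.* This is vacuous for $j=1$. For $j\ge2$, we show by induction on $m\le(j-1)T$ that $g'\sqsubseteq^{j-1}_m g$ for all $k$ and all corresponding links $g'$ and $g$ at site $k$ of $M$ and of $B$.

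Suppose this holds for $m$. Then these pairs are supported at the sites by the induction hypothesis, and at the common hub by the observation. They are supported at the hubs of the attached gadgets by Lemma 5 for $k\ne0$, and by $(B_{j-1})$ for $k=0$. Lemma 4(b) gives the claim for $m+1$. The strata before $j$ do not change after step $(j-1)T$, so the inclusion of their atoms persists.

*Step 2: Far from site $0$, the marked ring derives at least as much as the blank one.* Call a step *active* if it makes a new atom true over the core of a link at one of the $N$ sites of $B$. Let $\kappa(m)$ be the number of active steps up to $m$. Rotating $B$ with its gadgets and spokes is an automorphism, so every active step affects a core at site $0$. By Lemma 2(c), we have $\kappa(m)\le4K$.

Let $\|k\|$ be the cyclic distance from $k$ to $0$. We show by induction on $m\le jT$ that $g\sqsubseteq^j_m g'$ for all corresponding links $g$ and $g'$ at site $k$ of $B$ and of $M$, provided that $\|k\|>\kappa(m)$. The case $m=0$ is trivial. Suppose the claim holds for $m$, and let $\|k\|>\kappa(m+1)$.

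- If step $m+1$ is not active, nothing changes over the core of $g$, while the set of true atoms over the core of $g'$ can only grow. This gives the forward direction of Definition 1. Step 1 gives the converse for the strata before $j$.
- If step $m+1$ is active, then $\kappa(m+1)=\kappa(m)+1$. So the induction hypothesis applies to sites $k-1$, $k$ and $k+1$ and provides support there. The observation provides support at the common hub. As $k\ne0$, both attached gadgets have value $0$, and Lemma 5 provides support at their hubs. Lemma 4(b) gives the claim.

Since $N/2=4K+1$, the claim applies to $k=N/2$ and $m=jT$. By rotating $B$, we obtain $(A_j)$ for all its sites.

**Proof of $(B_j)$.** Remove from $H$ its blank rings of level $j$ with their spokes, and let $\iota$ be an isomorphism from the remainder onto $H'$. We show by induction on $m'\le m$ that $g\sqsubseteq^j_{m'}\iota(g)$ for all links $g$ in the domain of $\iota$. The case $m'=0$ is trivial.

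Suppose the claim holds for $m'$. At all junctions of the domain except the hub of $H$, the map $\iota$ gives an increasing pairing. At this hub, let $U$ be the set of spokes from blank rings, and let $V$ be the set of spokes from the sites $N/2$ of marked rings. By $(A_j)$, the symmetry between marked rings and the induction hypothesis,

$$g\sqsubseteq^j_{m'}g'\sqsubseteq^j_{m'}\iota(g')\qquad\text{for all }g\in U\cup V\text{ and }g'\in V.$$

Both $U\cup V$ and $\iota(V)$ are countably infinite. Any bijection between them, combined with $\iota$ on the other spokes and with $e\mapsto e'$, is thus an increasing pairing of the hubs. We can choose it to agree with $\iota$ on any one given spoke in the domain of $\iota$.

Hence every pair $(g,\iota(g))$ is supported at both ends, and Lemma 4(b) completes the inductive step. For $m'=m$, the same pairing supports $(e,e')$. ∎

*Proof of Theorem 3.* Regard $G^0_\omega$ as a subgraph of $G^1_\omega$. We show by induction on $m\le sT$ that the identity on this subgraph is $(s,m)$-good as a map from the run on $G^1_\omega[a,h]$ to the run on $G^0_\omega[a,h]$. The case $m=0$ is trivial.

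Suppose the claim holds for $m<sT$. We check that $G^1_\omega$ matches $G^0_\omega$ at $(s,m)$. Every node of the common part is matched with itself and with its copies in the other marked rings of level $s$.

Now let $v$ be a node in a blank ring of level $s$. Its neighborhood $\mathcal N_r(v)$ lies in the star of a junction $u$. If $u$ is a site of level $s$, then $(A_s)$ gives an increasing pairing of $u$ with site $N/2$ of a marked ring. Otherwise $u$ lies in the gadget of such a site, and $(A_s)$ and Lemma 5 give an increasing pairing with a junction in the gadget at site $N/2$ of a marked ring. By Lemma 4(a), the induced isomorphism of stars is good within $G^1_\omega$. Composing it with the identity, we see that $v$ matches a node in each component of $G^0_\omega$.

We can now apply Lemma 3 to the identity and every finite set $Z$ of nodes of $G^0_\omega$, including the empty set. This gives the claim for $m+1$.

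For $m=sT$, it follows that every nullary atom true in the run on $G^1_\omega[a,h]$ is true in the run on $G^0_\omega[a,h]$. The query predicate contradicts this. ∎

## 5 Eliminating Negation with Few Atoms

For unary programs, the compilation of Grundke and Röger meets our lower bound. For a $k$-ary predicate, however, it derives at least $n^{2k}$ atoms even if the predicate is almost empty. We now remove this dependence of the exponent on the arity.

**Theorem 4.** *Every stratified program $\mathscr P$ can be transformed in polynomial time into a semipositive program $\mathscr P'$ that interprets the predicates of $\mathscr P$ in the same way. If $\mathscr P$ derives $D$ atoms in a basic structure with $n$ objects, then $\mathscr P'$ derives $O((D+1)(D+n))$ atoms there. The constant depends only on $\mathscr P$.*

From stage comparison, we keep the idea of substituting descriptions of a stage and of its complement into the bodies. The difference is that we only compare atoms that are actually derived. We describe the complement by the missing branches of a prefix tree, whose nodes are shared between stages as in persistent data structures.

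We write a ground atom as a word $z=z_0z_1\dots z_k$, where $z_0$ is its predicate symbol, and we write $z|i$ for its prefix of length $i$. We let variables range over the ground atoms of a stratum. This abbreviates a finite case distinction over predicate symbols together with ordinary variables. Similarly, a predicate with atoms, positions or predicate symbols as arguments abbreviates a finite family of predicates.

Given formulas $\mathit{In}(z,x)$ and $\mathit{Out}(z,x)$, we define three further formulas:

- $\mathit{In}^+(z,x)$ is the body for $z$ with each atom $z'$ of the stratum replaced by $\mathit{In}(z',x)$.
- $\mathit{Out}^+(z,x)$ is the negation of the body for $z$ with each such $z'$ replaced by $\lnot\mathit{Out}(z',x)$.
- $\mathit{New}(z,x)$ is $\mathit{Out}(z,x)\land\mathit{In}^+(z,x)$.

All three are positive in $\mathit{In}$ and $\mathit{Out}$. Let $F$ be the monotone operator of the stratum. If $\mathit{In}$ and $\mathit{Out}$ define a set $X$ and its complement, then $\mathit{In}^+$ and $\mathit{Out}^+$ define $F(X)$ and its complement.

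*Proof of Theorem 4.* Consider one stratum with stages $X_0=\emptyset$ and $X_{t+1}=F(X_t)$, and fixed point $X_\infty$. For $y\in X_\infty$, let $|y|$ be the least $t$ with $y\in X_t$. A *stamp* is an atom of $X_\infty$ or a special symbol $\star$ with $|\star|=0$. For a stamp $x$, we write $X_x$ for $X_{|x|}$. The variable $x$ ranges over all atoms of the stratum and $\star$, which we treat like a nullary predicate symbol.

We introduce four predicates with the following intended meanings, where $y,w\in X_\infty$ and $0\le i\le\text{arity}(w)$. All their other atoms are intended to be false.

- $\mathit{Le}(w,y)$: we have $w\in X_y$.
- $\mathit{Gap}(w,i,o)$: no atom of $X_w$ has the prefix $(w|i)\,o$. Here $o$ is a predicate symbol if $i=0$ and an object otherwise.
- $\mathit{Last}(y,w,i)$: we have $w\in X_y$, and every atom of $X_y$ with prefix $w|i$ lies in $X_w$.
- $\mathit{Fin}(x)$: $x$ is a stamp with $X_x=X_\infty$.

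We set $\mathit{In}(z,\star):=\bot$ and $\mathit{Out}(z,\star):=\top$. For atoms $y$, we set $\mathit{In}(z,y):=\mathit{Le}(z,y)$ and

$$
\mathit{Out}(z,y):=\exists w\bigvee_i\big(\mathit{Last}(y,w,i)\land z|i=w|i\land\mathit{Gap}(w,i,z_i)\big).
$$

Under the intended meanings, $\mathit{Out}(z,y)$ holds iff $y\in X_\infty$ and $z\notin X_y$. For one direction, suppose that $w$ and $i$ witness the formula. Then $y\in X_\infty$, and $z\in X_y$ would imply $z\in X_w$, contradicting $\mathit{Gap}$. For the other direction, take the longest prefix $z|i$ that $z$ shares with an atom of $X_y$. It is a proper prefix of $z$. Any $w\in X_y$ with this prefix and maximal $|w|$ is a witness.

It follows that $\mathit{New}(y,x)$ holds iff $x$ is a stamp and $y$ first appears in stage $|x|+1$. We add the following axioms to the stratum:

$$
\begin{aligned}
\mathit{Le}(w,y)&\leftarrow\exists x\,\big(\mathit{New}(y,x)\land\mathit{In}^+(w,x)\big)\\
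\mathit{Gap}(y,i,o)&\leftarrow\exists x\,\big(\mathit{New}(y,x)\land\forall z\,(z|(i{+}1)=(y|i)\,o\to\mathit{Out}^+(z,x))\big)\\
\mathit{Last}(y,w,i)&\leftarrow\mathit{Le}(w,y)\land\exists x\,\big(\mathit{New}(y,x)\land\forall z\,(z|i=w|i\to\mathit{Out}^+(z,x)\lor\mathit{Le}(z,w))\big)\\
\mathit{Fin}(x)&\leftarrow(x=\star\lor\mathit{Le}(x,x))\land\forall z\,\big(\mathit{In}(z,x)\lor\mathit{Out}^+(z,x)\big).
\end{aligned}
$$

Under the intended meanings, each body is equivalent to its head. So the least fixed point contains only intended atoms.

Conversely, we show by induction on $t$ that it contains all intended atoms $\mathit{Le}(\cdot,y)$, $\mathit{Gap}(y,\cdot,\cdot)$ and $\mathit{Last}(y,\cdot,\cdot)$ with $|y|\le t$. This is vacuous for $t=0$. If it holds for $t$, then $\mathit{In}(\cdot,x)$ and $\mathit{Out}(\cdot,x)$ have their intended meanings for all stamps with $|x|=t$, because the witnesses $w$ satisfy $|w|\le t$. The first two axioms then derive the intended atoms for all $y$ with $|y|=t+1$. After that, so does the third. Finally, the last axiom derives the intended atoms of $\mathit{Fin}$.

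The complement of $X_\infty$ is thus defined by the positive formula

$$\mathit{Co}(z):=\exists x\,(\mathit{Fin}(x)\land\mathit{Out}(z,x)).\tag{2}$$

We first add these axioms to all strata. Then we replace each negative occurrence of a derived atom $z$, in old and new axioms, by $\lnot\mathit{Co}(z)$. Such occurrences only refer to original predicates of earlier strata, so no interpretation changes. Afterwards all derived predicates occur positively, and we merge the strata.

Quantifiers over atoms are nested to constant depth, and $\mathit{Co}$ contains no axiom body. So the transformation takes polynomial time. There are $O(D^2)$ true atoms of $\mathit{Le}$ and $\mathit{Last}$, $O(Dn)$ of $\mathit{Gap}$, and $O(D+1)$ of $\mathit{Fin}$. ∎

Together with Theorem 2, this determines the worst case for programs that derive linearly many atoms.

**Corollary 2.** *Every query whose stratified program derives $O(n)$ atoms on $n$ objects has an equivalent semipositive query that derives $O(n^2)$ atoms. For $\mathscr Q_1$, this cannot be improved by more than a constant factor.*

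Our lower bounds rely on symmetry, which a linear order removes. We can then use the standard device of counting steps along the order (cf. Immerman 1986).

**Theorem 5.** *For every stratified program $\mathscr P$, there is a semipositive program $\mathscr P'$ with an additional basic predicate $<$ such that the following holds whenever $<$ is a linear order on the objects. Program $\mathscr P'$ interprets the predicates of $\mathscr P$ in the same way, and if $\mathscr P$ derives $D$ atoms, then $\mathscr P'$ derives $O(D+1)$ atoms.*

*Proof.* Order the ground atoms of a stratum lexicographically, which is first-order definable. Start with $Y_0=\emptyset$. As long as $F(Y_p)\setminus Y_p$ is nonempty, let $y^p$ be its least atom and let $Y_{p+1}=Y_p\cup\{y^p\}$. Every $Y_p$ lies in the least fixed point, and the last set $Y_d$ is closed under $F$. So $Y_d$ is the least fixed point.

We use each ground atom $t$ of the stratum as a counter for the number $\#t$ of smaller ground atoms. The predicate $\mathit{Log}(t,i,o)$ is intended to hold iff $\#t<d$ and position $i$ of $y^{\#t}$ is $o$. Define

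$$
\begin{aligned}
\mathit{At}(t,z)&:=\textstyle\bigwedge_i\mathit{Log}(t,i,z_i),\\
\mathit{In}(z,t)&:=\exists t'{<}t\ \mathit{At}(t',z),\\
\mathit{Out}(z,t)&:=\forall t'{<}t\ \exists z'\,(z'\ne z\land\mathit{At}(t',z')),
\end{aligned}
$$

and add the axioms

$$
\begin{aligned}
\mathit{Log}(t,i,o)&\leftarrow\exists z\,\big(z_i=o\land\mathit{New}(z,t)\land\forall z'{<}z\,(\mathit{In}(z',t)\lor\mathit{Out}^+(z',t))\big)\\
\mathit{Fin}(t)&\leftarrow\big(\forall t'{<}t\ \exists z\,\mathit{At}(t',z)\big)\land\forall z\,\big(\mathit{In}(z,t)\lor\mathit{Out}^+(z,t)\big).
\end{aligned}
$$

The bodies for $t$ depend on $\mathit{Log}$ only for smaller counters. Suppose it has its intended meaning for those. If $\#t\le d$, then $\mathit{In}$ and $\mathit{Out}$ define $Y_{\#t}$ and its complement. If $\#t>d$, both bodies are false. By induction, $\mathit{Log}$ has its intended meaning, and $\mathit{Fin}(t)$ holds iff $\#t=d$.

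A counter with $\#t=d$ exists unless all atoms are derived. In either case, formula (2) defines the complement of the fixed point, and we finish as in Theorem 4. A stratum with maximal arity $k$ gains at most $(k+1)d+1$ true atoms. ∎

## 6 Conclusion and Future Work

We measured the cost of eliminating negation from PDDL axioms by the number of true derived atoms. Over unchanged, unordered basic states, a linear number of atoms can always be turned into a quadratic one. No compilation does better in the worst case, even for unreachability on graphs of bounded degree, with the bound depending on the compiled program. With an order on the objects, the overhead is only a constant factor. This suggests that a practical compilation should add such an order to the task.

Our bounds are not tight in every setting. For out-degree two, a polylogarithmic gap remains. We have also shown Theorem 4 to be optimal only for programs that derive linearly many atoms.

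Finally, our upper bounds count true atoms and do not bound the cost of evaluating the bodies. A grounding procedure that overapproximates the true atoms may generate many more. It remains open how much of the saving such planners can realize.
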